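# Saturated Tree Decomposition: An Optimal Generalization Error Bound for Decision-Tree SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-tree support vector machine (DTSVM) divides $\mathbf R^d$ into $L$ regions and trains an SVM on each. Chang, Guo, Lin and Lu bounded its generalization error by $O((K\log^2 n+L\log(dnL^2)+\log(1/\delta))/n)$, where $K$ sums the margin and slack terms of the leaves. We give a method that moves the split points of any such classifier and retrains its SVMs, and we establish three properties. First, the resulting error is $O((K+L\log(2d)+\log(1/\delta))/n)$, with no logarithm of $n$ or $L$. Second, the method preserves the shape and features of the tree and solves only $L^2n^{o(1)}$ SVM problems. Third, the bound is optimal among all learning algorithms up to a constant factor, and it can fail if the split points are left in place. As a special case, ordinary decision trees have a proper learner with optimal sample complexity.

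**Keywords:** binary tree, generalization error bound, margin-based theory, proper learning, support vector machine, tree decomposition

## 1. Introduction

Tree decomposition reduces a large SVM problem to many small ones. In the DTSVM method of Chang et al. (2010), an axis-parallel tree with $L$ leaves partitions $\mathbf R^d$, and leaf $i$ carries a weight vector $w_i$ in a feature space where the data have norm at most $\rho$. Scale the target margin of each leaf to 1, let $\xi_i$ be the slack vector of leaf $i$, and put

$$K=\sum_{i=1}^L\left(\rho^2\|w_i\|^2+\|\xi_i\|^2\right).$$

The main theorem of Chang et al. (Theorem 10, with Theorem 7 as its hard margin case) bounds the generalization error after $n$ examples, with probability $1-\delta$, by

$$\frac cn\left(K\log^2n+L\log(dnL^2)+\log(1/\delta)\right).\tag{1}$$

There the norms and margins are prescribed in advance, and the soft margin classifier is modified on its misclassified training points. Both leading terms of (1) contain logarithms of $n$. Three approaches to such logarithms have been developed.

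The *uniform approach* bounds the error of every classifier in a class. For one large-margin hyperplane, Grønlund et al. (2020) and Larsen and Schalburg (2025) reduced $K\log^2n$ to $K\log(en/K)$ and showed that this is tight. For trees, Leboeuf et al. (2020) bounded the VC dimension by $O(L\log(Ld))$. Converting that to a fast rate by uniform convergence again costs a logarithm of $n$.

The *voting approach* attains the optimal rate for VC classes in the realizable case (Hanneke, 2016; Rawal and Zhivotovskiy, 2026). Its output is a majority vote, which need not be representable by a tree with $L$ leaves.

The *algorithmic approach* analyzes one particular classifier in the class. Bousquet et al. (2020) obtained the optimal dimension-based bound for the SVM. They also gave a general proper learner, whose bound has extra factors depending on a Helly-type number of the class. The work closest to ours is Hanneke and Kontorovich (2026), who proved the bound $O((K+\log(1/\delta))/n)$ for a single hard margin SVM. Combining their argument with a union bound over trees leaves a term $L\log(dn/L)$, and we show that this term reflects real errors.

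In this paper, we remove the logarithms of $n$ from both terms of (1) while keeping a single tree of the same shape. We round the contribution of each leaf to $K$ up to a positive integer, called its *budget*, and move split points until the leaves press against their budgets. We call the resulting tree *saturated*. Table 1 summarizes the bounds. Its last row is our main result. The middle rows follow by combining known single-leaf arguments with a count of partitions, and serve as the baseline.

| Classifier | Complexity term | Reference |
|---|---|---|
| Any tree, any linear functions | $K\log^2n+L\log(dnL^2)$ | Chang et al. (2010) |
| Any tree, any linear functions | $k\log(2n/k)+L\log d$ | Proposition 12(a) |
| Any tree, SVMs at the leaves | $k+L\log(dn/L)$ | Proposition 12(b) |
| Any tree after saturation | $k+L\log d$ | **Theorem 9** |

Table 1: Each error bound is $c/n$ times the sum of the complexity term and $\log(1/\delta)$. The total budget $k$ satisfies $\max(K,L)\le k\le K+L$.

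From Hanneke and Kontorovich (2026) we take the reduction of an error bound to a count of deletion sets, and the entropy induction that carries out the count for one SVM. We add three ingredients. The first is the construction of saturated trees. The second extends their count from one training set to a whole increasing chain of training sets. The third shows that different saturated trees are ordered by inclusion at some leaf, which reduces counting trees to counting along chains.

Section 2 presents the method. Section 3 proves the bounds and examines their tightness, and Section 4 concludes. The two longer proofs are in the appendices.

## 2. The Saturation Method

We first define saturated trees and then show how to compute one from a given classifier.

### 2.1 The Decision Tree

Let $X_n=((\mathbf x_j,y_j))_{j=1}^n$ be the training examples, with $(\mathbf x_j,y_j)\in\mathbf R^d\times\{-1,1\}$. Fix a Borel map $\Phi$ from $\mathbf R^d$ to a separable Hilbert space $\mathbf H$. All examples are assumed to satisfy $\|\Phi(\mathbf x)\|\le\rho$. We write $[N]=\{1,\dots,N\}$, use natural logarithms unless a base is shown, and let $c$ denote positive absolute constants.

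Fix a penalty $C\in[1,\infty]$. The *cost* of $w\in\mathbf H$ on a set $A$ of indices is

$$\rho^2\|w\|^2+C\sum_{j\in A}\max\bigl(0,1-y_j\langle w,\Phi(\mathbf x_j)\rangle\bigr)^2,$$

where $\infty\cdot0=0$. Let $J(A)$ be the minimum cost. When it is finite, the unique minimizer $w(A)$ is the *SVM of $A$*. Note that $J(\emptyset)=0$ and that $J$ is monotone under inclusion. For a region $R\subseteq\mathbf R^d$, the notation $J(R)$ and $w(R)$ refers to the training examples in $R$. The choice $C=1$ gives the summands of $K$ in (1), and $C=\infty$ gives the hard margin SVM.

A *skeleton* is a full binary tree with leaves numbered $1,\dots,L$ from left to right and a feature attached to each internal node. Let $\mathbf x[v]$ be the coordinate of $\mathbf x$ tested at node $v$. A *tree* $\pi$ adds a split at each internal node, sending either $\{\mathbf x[v]<t\}$ or $\{\mathbf x[v]\le t\}$ to the left child. We allow both kinds of inequality, and we allow $t=\pm\infty$.

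A *classifier* $h=(\pi,w_1,\dots,w_L)$ *errs* on $(\mathbf x,y)$ if $y\langle w_{\pi(\mathbf x)},\Phi(\mathbf x)\rangle\le0$, where $\pi(\mathbf x)$ is the leaf reached by $\mathbf x$. Let $K_i$ be the cost of $w_i$ on the training examples at leaf $i$. We consider classifiers with $K=\sum_iK_i<\infty$. The *budgets* of $h$ are $k_i=\max(1,\lceil K_i\rceil)$, and $k=\sum_ik_i$.

Put $M=\lceil\log_2(2n+1)\rceil$. An internal node is *frozen* if both of its subtrees have at least $M$ leaves, and *movable* otherwise. Freezing serves only to reduce the running time. There are at most $\max(0,L/M-1)$ frozen nodes. This follows by induction: a frozen root gives at most $(L_1/M-1)+(L_2/M-1)+1$, where $L_1,L_2$ are the subtree sizes, and a movable root has a subtree with no frozen node.

An *orientation* labels one child of every internal node as *filled* and the other as *residual*. Let $\ell(v)$ be the leaf reached from $v$ by one step to the filled child followed only by steps to residual children. Put $g_v(\mathbf x)=\mathbf x[v]$ if the filled child of $v$ is on the left, and $g_v(\mathbf x)=-\mathbf x[v]$ otherwise. An *oriented tree* has an orientation and splits of the following forms.

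- A movable node sends $\{g_v<t_v\}$ to its filled child and $\{g_v\ge t_v\}$ to its residual child, where $t_v\in\mathbf R\cup\{\infty\}$.
- A frozen node sends $\{\mathbf x[v]<t\}$ to the left, where $t\in\{\mathbf x_1[v],\dots,\mathbf x_n[v],\infty\}$.

For a leaf $i$ below $v$, let $H_{v,i}$ be the half-space that $v$ sends toward $i$. To handle tied feature values, we use two enlargements $\tilde H_{v,i}$ and $H^+_{v,i}$. If $v$ is movable and $i$ is in the subtree of its filled child, set

$$\tilde H_{v,i}=\{g_v\le t_v\}\ \text{ when } i<\ell(v),\qquad H^+_{v,i}=\{g_v\le t_v\}\ \text{ when } i\le\ell(v).$$

In all other cases the enlargement equals $H_{v,i}$. Intersecting over the ancestors of $i$ gives three regions

$$R_i=\bigcap_vH_{v,i}\ \subseteq\ \tilde R_i=\bigcap_v\tilde H_{v,i}\ \subseteq\ R_i^+=\bigcap_vH^+_{v,i}.$$

The first is the cell of leaf $i$, and the others add parts of its boundary. Call $i$ *critical* if $i=\ell(v)$ for a movable node $v$ with $t_v<\infty$.

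**Definition 1** *An oriented tree is* saturated *for $X_n$ and positive integer budgets $k_1,\dots,k_L$ if*

*(S1) $J(\tilde R_i)\le k_i$ for every leaf $i$, and*

*(S2) $J(R_i^+)>k_i$ for every critical leaf $i$.*

*A* saturated classifier *is such a tree together with the SVMs $w(R_1),\dots,w(R_L)$ of its cells.*

### 2.2 The Training Process

The input is any classifier with $L\le n$ leaves. We keep its skeleton and budgets. We rewrite each frozen split as $\mathbf x[v]<t$, where $t$ is the smallest training value on the right side of the split, or $\infty$ if there is none. No training example changes its leaf.

Let $Q$ assign a region $Q_a$ to each leaf $a$ of the subtree of $v$. The pair $(v,Q)$ is *feasible* if the splits at the movable nodes of this subtree can be chosen so that, for each $a$, the training examples in $Q_a$ that are routed from $v$ to $a$ have $J\le k_a$. Shrinking the regions preserves feasibility. We write $Q\cap H$ for $(Q_a\cap H)_a$.

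The following sub-process, *Fill*$(v,Q,i)$, takes a feasible pair and a leaf $i$ of the subtree of $v$.

1. If $v$ is a leaf, stop. Otherwise, label the child $v_1$ whose subtree contains $i$ as residual, and the other child $v_2$ as filled.
2. If $v$ is movable, let $t_v$ be the smallest $t\in\{g_v(\mathbf x_j):j\in[n]\}$ for which $(v_2,Q\cap\{g_v\le t\})$ is infeasible. Put $t_v=\infty$ if there is none.
3. If $v$ is frozen or $t_v=\infty$, let $\ell$ be the first leaf of the subtree of $v_2$. Otherwise, let $\ell$ be its first leaf for which $v_2$ is infeasible with the regions $Q_a\cap\{g_v\le t_v\}$ for $a\le\ell$ and $Q_a\cap\{g_v<t_v\}$ for $a>\ell$.
4. Put $Q'_a=Q_a\cap\tilde H_{v,a}$, using $\ell$ in place of $\ell(v)$. Call *Fill*$(v_1,Q',i)$ and *Fill*$(v_2,Q',\ell)$.

We run *Fill* at the root with $i=1$ and all $Q_a=\mathbf R^d$, and then train an SVM on each cell. Binary search for the furthest threshold that one subtree can accommodate was used to find small consistent trees by Ordyniak and Szeider (2021) and Kobourov et al. (2022). Here the direction of each search is dictated by the leaf that overflowed higher in the tree, and this is what yields (S2).

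**Lemma 2** *The process outputs a saturated classifier with the skeleton and budgets of the input. It can be implemented with at most $2L^2M^{2+\log_2M}=L^2n^{o(1)}$ evaluations of $J$.*

**Proof** Step 1, applied in the recursive calls, ensures that the leaf $\ell$ of step 3 is $\ell(v)$.

We first show that every call receives a feasible pair. At the root, the input tree is a witness. A frozen node passes feasibility to both children by definition. Now let $v$ be movable. If $t_v=\infty$, then $v_2$ can take all the examples and $v_1$ receives none.

Suppose $t_v<\infty$. The pair $(v_2,Q\cap\{g_v<t_v\})$ is feasible by the minimality of $t_v$ and the fact that $J(\emptyset)=0$. Hence $(v_2,Q')$ is feasible by the minimality of $\ell$. In a witness for $(v,Q)$, the half-space sent to $v_2$ cannot contain $\{g_v\le t_v\}$. So the half-space sent to $v_1$ contains $\{g_v\ge t_v\}$, and $(v_1,Q')$ is feasible. The region that reaches leaf $a$ is $\tilde R_a$, which proves (S1).

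For (S2), let $v$ be movable with $t_v<\infty$, and let $\ell=\ell(v)$. In each call on the path from $v_2$ to $\ell$, enlarge the region of $\ell$ by replacing its factor $\{g_v<t_v\}$ with $\{g_v\le t_v\}$. The enlarged pair is infeasible at $v_2$ by step 3. If it is infeasible at an internal node $u$ of the path, it is also infeasible at the residual child of $u$. Otherwise a witness at that child, the output split at $u$, and a witness at the filled child would form a witness at $u$. On reaching $\ell$, we obtain $J(R^+_\ell)>k_\ell$.

Feasibility can be tested recursively. At a leaf, evaluate $J$. At a frozen node, test both children. At a movable node, the smaller subtree can receive one of at most $n+1$ nested sets of examples. Find the largest feasible one with at most $M$ recursive tests, and test the other subtree once on the complement.

After a path first enters the smaller subtree of a movable node, fewer than $M$ leaves remain. Each further such step at least halves their number, so a path has at most $1+\log_2M$ such steps. One test therefore uses at most $LM^{1+\log_2M}$ evaluations. With binary search, steps 2 and 3 need at most $2M$ tests per node. ∎

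## 3. Generalization Error Bounds for the Saturated Classifier

From now on, the examples in $X_n$ are drawn independently from a distribution $\mathcal D$, and $0<\delta<1$. Let $err(h)$ be the probability that $h$ errs on a fresh example. The events below are projections of Borel sets, so they are measurable in the completed product space.

**Definition 3** *Let $\mathcal A$ assign a set of classifiers to every sample of size $n$. Given $N=n+q$ examples, a set $B\subseteq[N]$ of size $q$ is* admissible *if some classifier assigned to the examples outside $B$ errs on every example in $B$.*

The next lemma is the ghost sample argument of Hanneke and Kontorovich (2026), stated for a set of classifiers.

**Lemma 4** *Let $a\ge0$. Suppose that for $1\le q\le n$, any $n+q$ examples have at most $e^{a+3q}$ admissible sets. Then, with probability at least $1-\delta$, every $h\in\mathcal A(X_n)$ satisfies*

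$$err(h)\le\frac{e^4}{n}\left(a+1+\log(1/\delta)\right).$$

**Proof** Let $q=\lceil a+\log(1/\delta)\rceil$ and $\varepsilon=e^4q/n$. The claim is trivial if $q>n$. Otherwise, let $p$ be the probability that some $h\in\mathcal A(X_n)$ has $err(h)>\varepsilon$, and draw $q$ further examples. Their index set is admissible with probability at least $p\varepsilon^q$. By exchangeability, all index sets of size $q$ are admissible with the same probability. Hence

$$p\varepsilon^q\le e^{a+3q}\binom{n+q}{q}^{-1}\le e^{a+3q}(q/n)^q,$$

and $p\le e^{a-q}\le\delta$. ∎

### 3.1 Hard Margin Bounds

Let $\mathbf z_1,\dots,\mathbf z_N$ lie in the unit ball of a Hilbert space. For $A\subseteq[N]$, let $\mathbf u(A)$ be the vector of least norm satisfying $\langle\mathbf u,\mathbf z_j\rangle\ge1$ for all $j\in A$, when one exists.

**Lemma 5** *Let $\kappa\ge1$ and $q\ge0$ be integers, and let $A_1\subseteq\dots\subseteq A_m\subseteq[N]$. Suppose $D_s\subseteq A_s$, $s\in[m]$, are distinct sets of size $q$ such that $\mathbf u_s=\mathbf u(A_s\setminus D_s)$ exists, $\|\mathbf u_s\|^2\le\kappa$, and $\langle\mathbf u_s,\mathbf z_j\rangle\le0$ for all $j\in D_s$. Then $m\le e^{5\kappa+q}$.*

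Hanneke and Kontorovich (2026) proved the bound $e^{8\kappa+2q}$ when all the sets $A_s$ coincide. Lemma 5 allows the training set to grow along a chain of any length. It is proved in Appendix A.

Given $N$ examples, call $D$ a *$(k,q)$-deletion set* of $A\subseteq[N]$ if $D\subseteq A$, $|D|=q$, $J(A\setminus D)\le k$, and $w(A\setminus D)$ errs on every example in $D$. We say that the *chain property* holds if, for all integers $k\ge1$ and $q\ge0$, the members of any increasing chain of sets have at most $e^{10k+q}$ distinct $(k,q)$-deletion sets in total.

For $C=\infty$, the chain property follows from Lemma 5 with $\mathbf z_j=y_j\Phi(\mathbf x_j)/\rho$ and $\kappa=k$, since then $\mathbf u(A)=\rho\,w(A)$.

**Lemma 6** *Assume the chain property. Let $1\le L\le k$, and let $\mathcal A$ assign to a sample all its saturated classifiers with $L$ leaves and total budget $k$. For $1\le q\le n$, any $n+q$ examples have at most $d^Le^{25k+3q}$ admissible sets.*

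The proof is in Appendix B. Although each split point can take about $n$ positions, the count does not depend on $n$. The reason is that, for two trees with the same skeleton, we can walk down from a node where they first differ, always choosing a side on which the second tree is at least as generous as the first. The walk ends at a leaf whose two cells are nested. Condition (S2) forces different deletion sets at that leaf, and the chain property limits how many times this can happen.

**Theorem 7** *Let $C=\infty$. With probability at least $1-\delta$, simultaneously for all $L$ and $k$, every saturated classifier $h$ with $L$ leaves and total budget $k$ satisfies*

$$err(h)\le\frac{e^4}{n}\left(28k+L\log d+\log(1/\delta)\right).\tag{2}$$

**Proof** For each pair $1\le L\le k$, apply Lemmas 4 and 6 with $a=25k+L\log d$ and failure probability $\delta e^{-2k}$. The failure probabilities sum to $\delta\sum_{k\ge1}ke^{-2k}<\delta$. ∎

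In particular, suppose some classifier has $\|w_i\|\le\beta_i$ and margin $\gamma_i$ at each leaf $i$. Rescaling $w_i$ to $w_i/\gamma_i$ and applying Lemma 2 gives a classifier that satisfies (2) with $k\le L+\sum_i\rho^2\beta_i^2/\gamma_i^2$.

### 3.2 Soft Margin Bounds

For finite $C$, we give each example a private coordinate, as in Shawe-Taylor and Cristianini (2002). We use this device only inside the deterministic count, so the classifier needs no modification on its training points.

**Lemma 8** *The chain property holds for every $C\in[1,\infty)$.*

**Proof** In $\mathbf H\times\mathbf R^N$, put

$$\mathbf z_j=\tfrac1{\sqrt2}\bigl(y_j\Phi(\mathbf x_j)/\rho,\ \mathbf e_j/\sqrt C\bigr),\tag{3}$$

where $\mathbf e_j$ is the $j$th unit vector. Then $\|\mathbf z_j\|\le1$. Writing a general vector as $\mathbf u=\sqrt2(\rho w,\sqrt C\xi)$, we have

$$\langle\mathbf u,\mathbf z_j\rangle=y_j\langle w,\Phi(\mathbf x_j)\rangle+\xi_j,\qquad\|\mathbf u\|^2=2(\rho^2\|w\|^2+C\|\xi\|^2).$$

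For fixed $w$, the shortest $\xi$ meeting the constraints in $A$ equals the slack on $A$ and zero elsewhere. So $\mathbf u(A)$ corresponds to $w=w(A)$, and $\|\mathbf u(A)\|^2=2J(A)$. Moreover, $\langle\mathbf u(A),\mathbf z_j\rangle=y_j\langle w(A),\Phi(\mathbf x_j)\rangle$ for $j\notin A$. Now apply Lemma 5 with $\kappa=2k$. ∎

We arrive at the main theorem.

**Theorem 9** *Fix $C\in[1,\infty]$. With probability at least $1-\delta$, every saturated classifier satisfies (2). On the same event, the following holds for every classifier with $L\le n$ leaves and total cost $K$, however it was chosen from the data. The process of Section 2.2 turns it into a classifier $h$ with the same skeleton, total cost at most $K+L$, and*

$$err(h)\le\frac{e^4}{n}\left(28(K+L)+L\log d+\log(1/\delta)\right).$$

**Proof** By Lemma 8, the proof of Theorem 7 applies to every $C$. By Lemma 2, $h$ is saturated with $k\le K+L$, and (S1) bounds its total cost by $k$. ∎

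To compare this with Theorem 10 of Chang et al. (2010), take $C=1$ and a classifier with $\|w_i\|\le\beta_i$ and slack vectors $\xi_i$ relative to margins $\gamma_i$. After rescaling, Theorem 9 gives

$$err(h)\le\frac cn\left(\sum_{i=1}^L\frac{\rho^2\beta_i^2+\|\xi_i\|^2}{\gamma_i^2}+L\log(2d)+\log(1/\delta)\right),$$

where $L$, $\beta_i$ and $\gamma_i$ may all depend on the sample. The theorem also covers trees with constant labels.

**Corollary 10** *With probability at least $1-\delta$, the process turns every ordinary decision tree with $L\le n$ leaves and $m$ training errors into a decision tree with the same skeleton and error at most*

$$\frac cn\left(m+L\log(2d)+\log(1/\delta)\right).$$

**Proof** Take $\mathbf H=\mathbf R$, $\Phi\equiv1$ and $\rho=C=1$, and let $w_i=\pm1$ be the leaf labels. Then $K=L+4m$. Label each output leaf by the sign of its weight, arbitrarily if the weight is zero. ∎

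Thus, in the realizable case, finding any consistent tree with at most $L$ leaves and saturating it is a proper learner that needs $O((L\log(2d)+\log(1/\delta))/\varepsilon)$ examples. Only the saturation step is claimed to be efficient.

### 3.3 An Investigation of Tightness

In this subsection $C=1$. We show that Theorem 9 is optimal, and then examine what holds without moving the split points.

We use the following classical result (Blumer et al., 1989; Ehrenfeucht et al., 1989). Given $D\ge2$ points, a learning algorithm, $n\ge1$ and $\delta\le1/100$, there are a labeling of the points and a distribution on them for which, with probability at least $\delta$, the algorithm has error at least $c\min\{1,(D+\log(1/\delta))/n\}$.

**Proposition 11** *For all integers $d\ge1$ and $2\le L\le k$, there is a map $\Phi$ with $\rho=1$ such that the following holds. For every learning algorithm, $n\ge1$ and $\delta\le1/100$, there is a distribution on whose support some classifier with at most $L$ leaves and $\sum_i\|w_i\|^2\le k$ has margin 1, while with probability at least $\delta$ the algorithm has error at least*

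$$c\min\{1,(k+L\log d+\log(1/\delta))/n\}.$$

**Proof** It suffices to find $c(k+L\log d)$ points, and at least two, on which such classifiers realize every labeling. We use the larger of two standard constructions.

First, take $k$ points with orthonormal images. One leaf with $w=\sum_jy_j\Phi(\mathbf x_j)$ realizes any labeling. This suffices for $d\le2$, since $k\ge L$.

Second, for $d\ge3$, put $G=\lfloor L/2\rfloor$ and $b=\lfloor\log_2(d-1)\rfloor$. Take one point for each $(a,s)\in[G]\times[b]$. Its first coordinate is $a$, and for each $U\subseteq[b]$ it has a coordinate indicating whether $s\in U$. Let $\Phi\equiv1$. Given a labeling, separate the $G$ groups by the first coordinate, and split each group on the coordinate of its positive set. This uses $2G\le L\le k$ leaves with weights $\pm1$, and $Gb\ge cL\log d$. ∎

With $k=L$, the second construction also shows that the sample complexity following Corollary 10 is optimal for $L\ge2$. For $d\le2$, use $L$ points on a line instead.

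**Proposition 12** *With probability at least $1-\delta$, every classifier $h$ with $L$ leaves and total budget $k\le n$ satisfies the following.*

*(a) $err(h)\le\frac cn(k\log(2n/k)+L\log d+\log(1/\delta))$.*

*(b) If its weights are the SVMs of its cells, then $err(h)\le\frac cn(k+L\log(dn/L)+\log(1/\delta))$.*

**Proof** Fix $L$, $k$ and $N=n+q\le2n$ examples. There are at most $(4d)^L$ skeletons. The skeleton and the number of examples at each leaf determine the assignment of examples to leaves, from the root downward. So the number of assignments is at most $(4d)^L\binom{N+L}{L}\le(12edn/L)^L$. Fix one of them.

For (b), there are at most $2^k$ budget vectors and $2^{q+L}$ ways to divide $q$ among the leaves. For each choice, the chain property allows at most $e^{10k+q}$ admissible sets.

For (a), we use the perceptron argument (Novikoff, 1962). Define $\mathbf z_j$ by (3), with a separate copy of $\mathbf H$ for each leaf. An admissible set $B$ yields a vector $\mathbf u$ with $\|\mathbf u\|^2\le2k$ such that $\langle\mathbf u,\mathbf z_j\rangle$ is at least 1 outside $B$ and at most 0 on $B$. Start from $\mathbf u'=0$, and repeat the following while possible: add $\mathbf z_j/2$ for some $j\notin B$ with $\langle\mathbf u',\mathbf z_j\rangle\le1/2$, or subtract $\mathbf z_j/2$ for some $j\in B$ with $\langle\mathbf u',\mathbf z_j\rangle>1/2$.

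Each step lowers $\|\mathbf u'-\mathbf u\|^2$ by at least $1/4$, so there are at most $8k$ steps. The final $\mathbf u'$ determines $B$. Hence there are at most $\binom{2N+8k}{8k}\le(2en/k)^{8k}$ admissible sets per assignment.

In both cases, apply Lemma 4 and sum over $L$ and $k$ as in Theorem 7. For (a), also use $L\log(en/L)\le k\log(en/k)$. ∎

The term $L\log(n/L)$ cannot be removed by any retraining of the weights alone.

**Proposition 13** *Let $d=2$, $\Phi\equiv1$, $L=3G$ and $n\ge100G$. There is a distribution, classified without error by a tree with $L$ leaves, such that the following holds with probability at least $1/2$. Some classifier with the same skeleton has zero slack and $K=L$, yet its tree has error at least $\frac{L}{36n}\log(3n/L)$ under every choice of weights.*

**Proof** For each block $b\in[G]$, put mass $1/(2G)$ with label $+1$ at $(3b,0)$. Spread mass $1/(2G)$ with label $-1$ uniformly over the segment $\{(3b+1+s,2-s):0\le s\le1\}$.

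Separate the blocks by the first coordinate. Within block $b$, split the first coordinate at $3b+1+s_2$, and then split the left part on the second coordinate at $2-s_1$, using strict inequalities. The lower left cell contains the positive point and the part $s_1<s<s_2$ of the segment. The other two cells contain only negative mass. Taking $s_1=s_2$ gives zero error.

Let $r=n/G$ and $m=\lceil2r/\log r\rceil\le3r/\log r$. Cut each segment into $m$ pieces of mass $\mu=1/(2Gm)$. A piece contains no training example with probability $(1-\mu)^n\ge e^{-2\mu n}\ge r^{-1/2}$. So the number $Y$ of empty pieces in a block has mean at least $2\sqrt r/\log r\ge4$. Since $(1-2\mu)^n\le(1-\mu)^{2n}$, its variance is at most its mean, and Chebyshev's inequality gives $\Pr[Y=0]\le1/4$.

By Markov's inequality, with probability at least $1/2$, at least $G/2$ blocks have an empty piece. In those blocks let $(s_1,s_2)$ be an empty piece, and elsewhere take $s_1=s_2$. Weights $\pm1$ then give zero slack. In each block with an empty piece, any weight errs on either the positive point or the piece. The error is therefore at least $G\mu/2=1/(4m)\ge(\log r)/(12r)$. ∎

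## 4. Conclusion

Any DTSVM classifier can be adjusted, with polynomially many SVM computations and no change of shape or features, so that its error is $O((K+L\log(2d)+\log(1/\delta))/n)$. This removes every logarithm of $n$ and $L$ from the bound of Chang et al. (2010) and matches the lower bound for arbitrary learners. Moving the split points is necessary in the worst case. The results concern binary classification with hard margins or squared slacks. We have not optimized the constants or evaluated the method experimentally.

## Appendix A. Proof of Lemma 5

We adapt the entropy induction of Hanneke and Kontorovich (2026). Along a chain, an index may be absent from some of the sets $A_s$, and its score is then uncontrolled. We avoid this by grouping vectors of nearly equal norm and always branching on a support vector of the earliest member.

Let $s<s'$. The sets $D_s$ and $D_{s'}$ are distinct and of equal size, so there is $j\in D_s\setminus D_{s'}\subseteq A_{s'}\setminus D_{s'}$. Then $\langle\mathbf u_s,\mathbf z_j\rangle\le0$ and $\langle\mathbf u_{s'},\mathbf z_j\rangle\ge1$, so

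$$\|\mathbf u_s-\mathbf u_{s'}\|\ge1.\tag{4}$$

Divide $[m]$ into at most $2\kappa$ groups, within each of which the values $\|\mathbf u_s\|^2$ differ by at most $1/2$. For $a,s$ in one group, (4) gives

$$\langle\mathbf u_a,\mathbf u_a-\mathbf u_s\rangle=\tfrac12\left(\|\mathbf u_a-\mathbf u_s\|^2+\|\mathbf u_a\|^2-\|\mathbf u_s\|^2\right)\ge\tfrac14\|\mathbf u_a-\mathbf u_s\|^2.\tag{5}$$

For a nonempty subset $I$ of a group, define

$$\bar{\mathbf u}_I=\frac1{|I|}\sum_{s\in I}\mathbf u_s,\qquad V_I=\frac1{|I|}\sum_{s\in I}\|\mathbf u_s-\bar{\mathbf u}_I\|^2,\qquad r_I=q-\Bigl|\bigcap_{s\in I}D_s\Bigr|.$$

We prove by induction on $|I|$ that

$$\log|I|\le4\sqrt{\kappa V_I}+r_I.\tag{6}$$

This is clear for $|I|=1$. Let $|I|\ge2$, so that $V_I>0$ by (4), and put $a=\min I$. The Karush-Kuhn-Tucker conditions give

$$\mathbf u_a=\sum_{j\in A_a\setminus D_a}\alpha_j\mathbf z_j,\qquad\alpha_j\ge0,\qquad\sum_j\alpha_j=\|\mathbf u_a\|^2\le\kappa.$$

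Averaging (5) over $s\in I$ yields

$$\sum_j\alpha_j\bigl(1-\langle\bar{\mathbf u}_I,\mathbf z_j\rangle\bigr)=\langle\mathbf u_a,\mathbf u_a-\bar{\mathbf u}_I\rangle\ge\tfrac14\left(V_I+\|\mathbf u_a-\bar{\mathbf u}_I\|^2\right)\ge\tfrac14V_I.$$

Hence some $j\in A_a\setminus D_a$ satisfies

$$1-\langle\bar{\mathbf u}_I,\mathbf z_j\rangle\ge V_I/(4\kappa)>0.\tag{7}$$

Since $a=\min I$, this $j$ belongs to $A_s$ for every $s\in I$. Let $I_1=\{s\in I:j\in D_s\}$ and $I_0=I\setminus I_1$. The score $\langle\mathbf u_s,\mathbf z_j\rangle$ is at most 0 on $I_1$ and at least 1 on $I_0$. We have $a\in I_0$, and $I_1\neq\emptyset$ by (7). Put

$$p=|I_1|/|I|\in(0,1),\qquad\Delta=\langle\bar{\mathbf u}_{I_0}-\bar{\mathbf u}_{I_1},\mathbf z_j\rangle\ge1.$$

Then $\langle\bar{\mathbf u}_I,\mathbf z_j\rangle\ge1-p\Delta$, so (7) gives $V_I\le4\kappa p\Delta$. With $W=(1-p)V_{I_0}+pV_{I_1}$, the variance decomposition gives

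$$V_I-W=p(1-p)\|\bar{\mathbf u}_{I_0}-\bar{\mathbf u}_{I_1}\|^2\ge p(1-p)\Delta^2.$$

Therefore

$$4\sqrt\kappa\bigl(\sqrt{V_I}-\sqrt W\bigr)\ge\frac{2\sqrt\kappa\,(V_I-W)}{\sqrt{V_I}}\ge\sqrt p\,(1-p)\Delta^{3/2}\ge p\log(1/p).\tag{8}$$

The last step uses $\Delta\ge1$ and $\log y\le\sqrt y-1/\sqrt y$ for $y=1/p\ge1$.

Also $r_{I_0}\le r_I$, $r_{I_1}\le r_I-1$, and $(1-p)\log\frac1{1-p}\le p$. By the induction hypothesis, the concavity of the square root, and (8),

$$\begin{aligned}
\log|I|&=p\log\tfrac1p+(1-p)\log\tfrac1{1-p}+p\log|I_1|+(1-p)\log|I_0|\\
&\le p\log\tfrac1p+p+4\sqrt{\kappa W}+r_I-p\\
&\le4\sqrt{\kappa V_I}+r_I.
\end{aligned}$$

This proves (6). Since $V_I\le\kappa$ and $r_I\le q$, each group has at most $e^{4\kappa+q}$ members. Thus $m\le2\kappa e^{4\kappa+q}\le e^{5\kappa+q}$. ∎

## Appendix B. Proof of Lemma 6

Fix $N=n+q\le2n$ examples, and identify each region with the set of indices $j\in[N]$ for which it contains $\mathbf x_j$. For every admissible $B$, choose one classifier that is saturated for the examples outside $B$ and errs on all of $B$. We write $t_v(B)$, $H_{v,i}(B)$, $R_i(B)$ and so on for its components, and put $D_i(B)=B\cap R_i(B)$. Saturation now reads

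$$J(\tilde R_i(B)\setminus B)\le k_i\ \text{ for all }i,\qquad J(R_i^+(B)\setminus B)>k_i\ \text{ for critical }i.\tag{9}$$

**Types.** The *type* of $B$ records the following data:

- the skeleton, with at most $(4d)^L$ choices;
- the orientation, with at most $2^L$ choices;
- the frozen splits, with at most $(N+1)^{L/M}\le2^L$ choices;
- the budgets, with at most $2^k$ choices;
- the numbers $q_i=|D_i(B)|$, which sum to $q$, with at most $2^{q+L}$ choices.

Since $L\le k$, there are at most $(32d)^L2^{k+q}\le d^Le^{5k+q}$ types. It remains to show that at most $e^{20k+2q}$ admissible sets share a type. Fix a type and put $m_i=e^{10k_i+q_i}$. By (9) and the monotonicity of $J$, the set $D_i(B)$ is a $(k_i,q_i)$-deletion set of $R_i(B)$.

**An order for each leaf.** For admissible sets of this type, write $B\prec_iB'$ if $i$ is critical for $B$ and

(a) $R_i(B)\subseteq R_i(B')$,

(b) $R_i^+(B)\subseteq\tilde R_i(B')$,

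(c) $(B'\setminus B)\cap R_i^+(B)\subseteq R_i(B')$.

This relation is transitive. Suppose $B\prec_iB'\prec_iB''$. Condition (a) for $B,B''$ is immediate, and (b) follows from $\tilde R_i(B')\subseteq R_i^+(B')$. For (c), let $j\in(B''\setminus B)\cap R_i^+(B)$. If $j\in B'$, then $j\in R_i(B')\subseteq R_i(B'')$. Otherwise $j\in(B''\setminus B')\cap R_i^+(B')\subseteq R_i(B'')$.

Next, $B\prec_iB'$ implies $D_i(B)\ne D_i(B')$. Indeed, by (9) and monotonicity, $R_i^+(B)\setminus B$ is not contained in $\tilde R_i(B')\setminus B'$. By (b), some $j\in R_i^+(B)\setminus B$ must then belong to $B'$. By (c), $j\in D_i(B')$, whereas $j\notin D_i(B)$.

So $\prec_i$ is a strict partial order. Along any of its chains, the cells increase and the deletion sets are pairwise distinct. By the chain property, such a chain has at most $m_i$ elements.

**An encoding.** Let $\lambda_i(B)$ be the number of elements in a longest $\prec_i$-chain ending at $B$, as in the proof of Mirsky's (1971) theorem. Then $1\le\lambda_i(B)\le m_i$, and $B\prec_iB'$ implies $\lambda_i(B)<\lambda_i(B')$.

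For each $A\subseteq[N]$, fix a list of its $(k_i,q_i)$-deletion sets. By the chain property, the list has at most $m_i$ entries. Let $\nu_i(B)$ be the position of $D_i(B)$ in the list of $R_i(B)$.

The code $(\lambda_i(B),\nu_i(B))_{i\in[L]}$ takes at most $\prod_im_i^2=e^{20k+2q}$ values. We finish by showing that it determines $B$.

**Injectivity.** Suppose $B$ and $B'$ have the same code. Traverse the skeleton depth first, visiting a node, then the whole subtree of its residual child, and then the subtree of its filled child. We prove by induction along the traversal that the two trees have the same split at every internal node, and that $D_i(B)=D_i(B')$ at every leaf.

At a frozen node, the splits agree because the types agree. At a leaf $i$, the splits at all ancestors agree, so $R_i(B)=R_i(B')$. Then $\nu_i(B)=\nu_i(B')$ gives $D_i(B)=D_i(B')$.

Let $v$ be movable, and suppose for a contradiction that its split points differ, say $t_v(B)<t_v(B')$. Walk down from $v$ as follows. At a movable node $u$ with $t_u(B)<t_u(B')$, go to the filled child. At every other node, go to the residual child. Let $i$ be the leaf reached, and let $u^*$ be the last node at which the walk entered a filled child. Then $i=\ell(u^*)$ and $t_{u^*}(B)<\infty$, so $i$ is critical for $B$.

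At every internal node $u$ of the walk,

$$H^+_{u,i}(B)\subseteq H_{u,i}(B').\tag{10}$$

For a step to a filled child, this holds because $\{g_u\le t_u(B)\}\subseteq\{g_u<t_u(B')\}$. For a residual step at a movable node, it holds because $t_u(B)\ge t_u(B')$. At a frozen node, the two sides are equal.

At a proper ancestor $u$ of $v$, the splits agree by induction. Also $i\ne\ell(u)$, because the path to $i$ takes a later filled step at $u^*$. Hence

$$H_{u,i}(B)=H_{u,i}(B'),\qquad H^+_{u,i}(B)=\tilde H_{u,i}(B').\tag{11}$$

Intersecting (10) and (11) over the ancestors of $i$ proves (a) and (b).

For (c), take $j\in R_i^+(B)\setminus R_i(B')$. By (10), $j$ lies outside $H_{u,i}(B')$ for some proper ancestor $u$ of $v$. Choose the highest such $u$. Since $j\in H^+_{u,i}(B)\setminus H_{u,i}(B)$, the leaf $i$, and with it $v$, lies in the subtree of the filled child of $u$. Both trees therefore send $\mathbf x_j$ to the residual child of $u$.

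The subtree of that child was traversed completely before $v$. By induction, both trees send $\mathbf x_j$ to the same leaf $i'$, and $D_{i'}(B)=D_{i'}(B')$. So $j\in B$ if and only if $j\in B'$. In particular $j\notin B'\setminus B$, which proves (c).

We have shown that $B\prec_iB'$, contradicting $\lambda_i(B)=\lambda_i(B')$. The induction is complete, and $B=\bigcup_iD_i(B)=\bigcup_iD_i(B')=B'$. ∎
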